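\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde O}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

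\title{Effective sample size as the exact number of independent draws in Markov chain Monte Carlo output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An effective sample size matches one variance, or one risk, of Markov chain output with that of an independent sample. It therefore depends on a chosen function or kernel. We show that the smallest of these numbers has a literal meaning. Let $\tau_*$ be the supremum of the integrated autocorrelation time over all kernels. For every $\delta>0$ we construct a randomized rule that sees only $n$ steps of an unknown chain and selects $(1-\delta)n/\tau_*$ of the visited states, so that their joint law is asymptotically equal, in total variation, to that of an independent sample from the target. The constant $1/\tau_*$ cannot be improved. The result covers ergodic chains with a square-integrable transition density, reversible or not. It also covers random-walk and independence Metropolis samplers for generic smooth targets on compact manifolds. For chains with rejections we assume that the acceptance probability has smoothness greater than half the dimension, and we show that this threshold is sharp. The main tool is a total variation inequality for shuffled Markov paths that is uniform in the length of the path and in the state space.
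\end{abstract}

\section{Introduction}

Effective sample size (ESS) is usually explained by saying that $n$ draws from a Markov chain Monte Carlo (MCMC) sampler are worth ESS independent draws. The definition supports much less than this. Scalar ESS matches the variance of one average, and the multivariate ESS of \citet{vats2019} matches one covariance determinant. For manifold-valued output, \citet{you2026} removed the dependence on coordinates by matching the expected squared maximum mean discrepancy between the empirical law and the target $\Pi$. That paper stresses that the result is still relative to a task, which is now specified by a kernel $k$. None of these definitions implies that the output can take the place of an independent sample of any particular size.

This paper studies the literal statement. We are given a path $X_1,\ldots,X_n$ and are told nothing about the sampler or the target. We must return points $Y_1,\ldots,Y_m$ such that
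\[
\TV\{\mathcal L(Y_1,\ldots,Y_m),\ \Pi^{\otimes m}\}\to0 .
\]
No test can distinguish such points from an independent sample, even if the test knows $\Pi$. Every confidence set, resampling method or learning guarantee designed for independent data then applies to them, with an error probability that changes by $o(1)$. The largest possible $m$ is an effective sample size that refers to no coordinates, kernel or loss.

The answer is the worst-case kernel ESS,
\begin{equation}\label{eq:intro}
\ESS_*=\frac{n}{\tau_*},\qquad \tau_*=\sup_k\tau_k,
\end{equation}
where $\tau_k$ is the kernel integrated autocorrelation time of \citet{you2026}. Theorem~\ref{thm:main} gives, for each $\delta>0$, a single procedure that extracts $(1-\delta)\ESS_*$ independent draws from every chain in a large nonparametric class. Theorem~\ref{thm:converse} shows that no procedure attains a higher rate, apart from exceptional sets like those in the theory of superefficiency.

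Ordinary thinning does not come close. Keeping every $L$th state works for a geometrically mixing chain when $L$ is a large multiple of $\log n$, but this leaves only $O(n/\log n)$ draws. No fixed $L$ works in general. If a reversible chain has an eigenvalue $\lambda\in(0,1)$, the average of the eigenfunction over the retained states has its variance inflated by $(1+\lambda^L)/(1-\lambda^L)$, and a test can detect this. Exact draws from an unknown chain on a finite set can be produced by the methods of \citet{asmussen1992}, \citet{lovasz1995} and \citet{propp1998}, at a cost per draw that grows with the number of states. Stein thinning and kernel thinning \citep{riabiz2022,dwivedi2024} select points with small discrepancy, but do not aim at independence. We know of no earlier published procedure that returns a linear number of independent draws from an unknown chain on a continuous space.

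The construction is a form of stratified subsampling. We partition the state space, estimate the cell probabilities from the path, and add just enough Gaussian noise to turn the estimates into multinomial quotas. The quotas are then filled with visited states. The covariance of the required noise is positive semidefinite for all partitions exactly when $m\le\ESS_*$. On a finite state space this is what the comparison of Gaussian experiments in the sense of \citet{lecam1964} suggests, and the scheme resembles sample amplification through sufficient statistics \citep{axelrod2022}. The converse adapts the efficiency theory of empirical averages for Markov chains \citep{penev1991,greenwood1995} and an argument of \citet{bahadur1964}.

On a continuous space there are two further difficulties. First, the states chosen inside the cells must be independent, although a fixed fraction of them were neighbors in time. We prove that shuffling removes this dependence. If two transition densities with the same invariant law are bounded below by $\varepsilon$, then their shuffled paths are within total variation $\|p-p'\|_2/(\sqrt2\,\varepsilon)$, whatever their length. The closest results that we know concern symmetric functions of expander walks with finitely many labels \citep{cohen2021,golowich2022}, and shuffles of independent, non-identically distributed variables \citep{han2024}. Second, a Metropolis--Hastings chain stores part of its information about $\Pi$ in repeated states \citep{douc2011}, whereas an independent sample has no repeats. We convert the geometric holding times into Bernoulli selections with arbitrarily small loss. This step borrows localization by a pilot estimate from the theory of asymptotic equivalence \citep{grama1998,reiss2008}, where smoothness of half the dimension is also the critical level \citep{brown1998}.

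Section~\ref{sec:definition} defines extraction rates and the class of chains. Section~\ref{sec:population} states the extraction theorem, its converse, and the shuffling inequality. Section~\ref{sec:construction} describes the procedure. Section~\ref{sec:samplers} verifies the assumptions for standard samplers and shows that the smoothness threshold is sharp, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

\section{ESS as an extraction rate}
\label{sec:definition}

Let $M$ be a standard Borel space. We consider transition kernels of the form
\begin{equation}\label{eq:P}
P(x,dy)=\{1-a(x)\}\,\delta_x(dy)+a(x)\,Q(x,dy).
\end{equation}
Here $a(x)$ is the probability of leaving $x$, and $Q$ is the law of the next distinct state. We write $\nu(f)=\int f\,d\nu$, and $\|\cdot\|_2$ for the norm of $L^2(\nu\otimes\nu)$.

\begin{assumption}[Moves]\label{ass:moves}
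The kernel $Q$ has a nonatomic invariant law $\nu$ and is $\nu$-irreducible and aperiodic. Moreover $Q(x,dy)=q(x,y)\,\nu(dy)$ for every $x$, and $\|q\|_2<\infty$.
\end{assumption}

\begin{assumption}[Rejections]\label{ass:rejections}
One of the following holds.
\begin{enumerate}
\item[(a)] $a\equiv1$.
\item[(b)] $M$ is a compact $d$-dimensional Riemannian manifold without boundary, $\nu$ has a density that is bounded away from zero and infinity, and $a:M\to(0,1]$ belongs to the H\"older class $C^s$ for some $s>d/2$.
\end{enumerate}
\end{assumption}

Neither reversibility nor any smoothness of $q$ is assumed. The mean holding time at $x$ is $w(x)=1/a(x)$, and the invariant law of $P$ is
\[
\Pi(dx)=w(x)\,\nu(dx)/\bar w,\qquad \bar w=\nu(w).
\]

\begin{definition}[Extraction rate]\label{def:rate}
An extractor is a sequence of Markov kernels, the $n$th of which maps $(X_1,\ldots,X_n)$ to a finite sequence $Y_1,Y_2,\ldots$ of points of $M$. For $\rho>0$ let
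\[
e_n(\rho,P)=\TV\big\{\mathcal L(Y_1,\ldots,Y_{\lfloor\rho n\rfloor}),\ \Pi^{\otimes\lfloor\rho n\rfloor}\big\},
\]
where missing entries are filled with a symbol outside $M$. The extractor achieves rate $\rho$ at $P$ if $e_n(\rho,P)\to0$. Unless stated otherwise, $X_1\sim\Pi$.
\end{definition}

An extractor has no access to $P$ or $\Pi$. It is allowed to return points that the chain never visited, although ours will not do so.

\section{Population theory}
\label{sec:population}

We first identify the quantity in \eqref{eq:intro}. We then show that it is the optimal extraction rate, and state the property of shuffled paths on which this rests.

\subsection{The worst-case kernel ESS}

Let $L^2_0(\Pi)$ be the space of centered square-integrable functions. For the stationary chain define
\[
\sigma^2(f)=\lim_{n\to\infty}\frac1n\Var\Big\{\sum_{t=1}^nf(X_t)\Big\},
\qquad
\tau_*=\tau_*(P)=\sup_{0\ne f\in L_0^2(\Pi)}\frac{\sigma^2(f)}{\Pi(f^2)} .
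\]
Let $\hat\Pi_n=n^{-1}\sum_{t\le n}\delta_{X_t}$. For a bounded positive-definite kernel $k$ whose feature map is Bochner measurable and not almost surely constant, the kernel ESS of \citet{you2026} is
\[
\ESS_k^{(n)}=\E\,\MMD_k^2(\hat\Pi_1,\Pi)\big/\E\,\MMD_k^2(\hat\Pi_n,\Pi).
\]

\begin{proposition}[Worst case over kernels]\label{prop:worst}
Under Assumptions~\ref{ass:moves} and~\ref{ass:rejections}, the limit $\tau_k=\lim_n n/\ESS_k^{(n)}$ exists, and
\begin{equation}\label{eq:tau}
\sup_x\{2w(x)-1\}\le\tau_*=\sup_k\tau_k<\infty .
\end{equation}
The last supremum may be restricted to characteristic kernels.
\end{proposition}

The number $\tau_*$ is unchanged by every bimeasurable relabeling of $M$. For a reversible chain it equals $(1+\lambda_*)/(1-\lambda_*)$, where $\lambda_*$ is the top of the spectrum of $P$ on $L_0^2(\Pi)$.

\subsection{The exact extraction rate}

The definition of $\tau_*$ involves only second moments of averages. The main result shows that it nevertheless governs the reproduction of the whole joint law of an independent sample.

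\begin{theorem}[Extraction of independent draws]\label{thm:main}
For every $\delta\in(0,1)$ there is an extractor, depending only on $M$ and $\delta$, with the following property. For every $P$ satisfying Assumptions~\ref{ass:moves} and~\ref{ass:rejections}, and for every initial law, it achieves the rate
\[
\rho=\frac{1-\delta}{\tau_*(P)} .
\]
It returns distinct states of the observed path. With probability tending to one, their number lies between $(1-\delta)n/\tau_*$ and $n/\tau_*$.
\end{theorem}

A converse cannot hold at every single chain. An extractor that ignores its input and simulates from a fixed law achieves every rate when that law happens to be the target. Such successes are confined to null sets.

\begin{theorem}[Optimality of the rate]\label{thm:converse}
Let $P$ satisfy Assumptions~\ref{ass:moves} and~\ref{ass:rejections}, and let $\rho>1/\tau_*(P)$. There are kernels $P_\theta$, $|\theta|<\theta_0$, satisfying the same assumptions and
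\[
\left|\frac{dP_\theta(x,\cdot)}{dP(x,\cdot)}-1\right|\le C|\theta|,\qquad x\in M,
\]
such that every extractor fails to achieve rate $\rho$ at $P_\theta$ for Lebesgue-almost every $\theta$. If $P$ is reversible, the $P_\theta$ can be chosen reversible.
\end{theorem}

Thus a user who knows the sampler up to one real parameter, and who may invent new points, still cannot exceed the rate $1/\tau_*$.

\subsection{Shuffled paths and cell counts}

Let $p$ be a transition density with respect to a probability measure $\nu$ that leaves $\nu$ invariant. Write $\cS_N(p)$ for the law of a stationary path of length $N$ listed in uniformly random order. Ordered paths of two different ergodic chains become mutually singular as $N$ grows. Shuffled paths behave very differently.

\begin{theorem}[Shuffling inequality]\label{thm:shuffle}
On any probability space $(M,\nu)$, let $p$ and $p'$ be transition densities that leave $\nu$ invariant and satisfy $p,p'\ge\varepsilon>0$. Then, for every $N$,
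\[
\TV\{\cS_N(p),\cS_N(p')\}\le\frac{\|p-p'\|_2}{\sqrt2\,\varepsilon}.
\]
\end{theorem}

The lower bound on the densities can be traded for the deletion of a small fraction of the path. Let $q^{(j)}$ be the density of $Q^j$. If each state is deleted independently with probability $\eta\in(0,1)$, the survivors form a chain with density
\[
q_\eta=\sum_{j\ge1}(1-\eta)\eta^{j-1}q^{(j)} .
\]
For a finite partition $\cA$, let $F_\cA$ be the conditional expectation of $F\in L^2(\nu\otimes\nu)$ given the cells of its two arguments. Let $\cS_N^\cA(q_\eta)$ be obtained from $\cS_N(q_\eta)$ by redrawing every point, independently, from $\nu$ conditioned on its cell.

\begin{corollary}[Cell counts carry the dependence]\label{cor:cells}
Under Assumption~\ref{ass:moves}, for all $N,L\ge1$,
\begin{equation}\label{eq:cells}
\TV\{\cS_N(q_\eta),\cS_N^\cA(q_\eta)\}
\le\frac2\eta\sum_{j>L}\|q^{(j)}-1\|_2+\frac2{\eta^{L}}\sum_{j\le L}\|q^{(j)}-q^{(j)}_\cA\|_2 .
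\end{equation}
\end{corollary}

The first sum is geometrically small in $L$. For fixed $L$ the second tends to zero as the partition is refined. Given the counts in a fine partition, the shuffled states are therefore almost independent, uniformly in $N$.

\section{Construction of the extractor}
\label{sec:construction}

Put $\eta=\delta/8$ and $\ell=\lceil\log^2n\rceil$. Fix nested partitions $\cD_n$ of $M$, with at most $\log n$ cells, that generate the Borel $\sigma$-field. On a compact manifold we choose them as follows. Take a smooth triangulation, and split each simplex into $d+1$ pieces according to the largest barycentric coordinate. Each piece is a diffeomorphic image of $[0,1]^d$. We call the images of dyadic subcubes \emph{cubes}, and let $\cD_n$ be the finest generation with at most $\log n$ members. Whenever a step below cannot be carried out, the extractor returns nothing.

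\subsection{Runs and pilot estimates}

Break the path into runs of equal states, and delete each run independently with probability $\eta$. Let $Z_i$ be the state and $G_i$ the length of the $i$th surviving run. Then $(Z_i)$ is a Markov chain with density $q_\eta$. Given this chain, the $G_i$ are independent geometric variables on $\{1,2,\ldots\}$ with means $w(Z_i)$.

Discard $\ell$ pairs $(Z_i,G_i)$, and use the next $\lfloor n/\log n\rfloor$ as a pilot. Let $\hat w$ be the pilot average of the $G_i$. Discard $\ell$ more pairs, and use the next
\[
N=\lfloor(1-\eta)^2n/\hat w\rfloor
\]
as the main sample, which we index by $1,\ldots,N$.

Merge every cell of $\cD_n$ that contains a fraction less than $\log^{-2}n$ of the pilot states into the most frequent cell. Call the resulting partition $\cA=\{A_1,\ldots,A_r\}$, and put $\pi_j=\Pi(A_j)$. Let $\hat\pi_j$ be the share of the pilot's total holding time spent in $A_j$, and let $\hat w_j$ be the average pilot holding time there. Define
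\[
\alpha(x)=\alpha_j=\frac{1-3\eta}{2\hat w_j-1},\qquad x\in A_j .
\]
Regard $\cA$ and $\alpha$ as fixed. With $u(x)=(\one_{A_j}(x)-\pi_j)_{j<r}\in\R^{r-1}$, define $\Omega=\Pi(uu^T)$ and
\begin{equation}\label{eq:Sigma}
\Sigma=\frac1{\bar w^2}\Big[\E\Big\{\frac{G_0}{\alpha(Z_0)}u(Z_0)u(Z_0)^T\Big\}+\sum_{h\ne0}\E\{G_0G_h\,u(Z_0)u(Z_h)^T\}\Big],
\end{equation}
where the expectations refer to a two-sided stationary sequence. Since $\Omega_{ij}=\pi_i\one(i=j)-\pi_i\pi_j$, substituting $\hat\pi$ gives an estimate $\hat\Omega$. The lag-window estimate $\hat\Sigma$ substitutes $\hat\pi$, $\hat w$ and pilot averages into \eqref{eq:Sigma}, and keeps the lags $|h|\le\ell$. The output size $m$ is the largest integer such that
\begin{equation}\label{eq:m}
m\hat\Sigma\preceq(1-\eta)N\hat\Omega
\qquad\text{and}\qquad
m\le(1-\eta)N\hat w\min_j\alpha_j .
\end{equation}

\subsection{From holding times to marks}

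The states $Z_i$ have law $\nu$ rather than $\Pi$. To correct this within each cell, we would like to mark $Z_i$ with probability $\alpha(Z_i)w(Z_i)$. The function $w$ is unknown, and a plug-in estimate would need error $o(n^{-1/2})$, which is not available. The marks can instead be made from the holding times themselves.

\begin{proposition}[Marks]\label{prop:marks}
There is a randomized rule, not depending on $P$, that computes $B_1,\ldots,B_N\in\{0,1\}$ from the pilot and the main sample and has the following property. Under Assumptions~\ref{ass:moves} and~\ref{ass:rejections}, the joint law of the pilot and $(Z_i,B_i)_{i\le N}$ is within $o(1)$ in total variation of the law under which, given the pilot and the $Z_i$, the $B_i$ are independent with means $\min\{1,\alpha(Z_i)w(Z_i)\}$.
\end{proposition}

The choice of $\alpha$ comes from a comparison of Fisher informations for $w$. A geometric variable has information $1/\{w(w-1)\}$, and a Bernoulli variable with mean $\alpha w$ has information $\alpha/\{w(1-\alpha w)\}$. The second is the smaller exactly when $\alpha(2w-1)<1$. By \eqref{eq:tau}, this restriction is compatible with the rate $1/\tau_*$.

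\subsection{Randomized quotas}

Let $N_j$ be the number of marked states in $A_j$, and put
\[
\tilde\pi_j=\frac{N_j/\alpha_j}{\sum_iN_i/\alpha_i}.
\]
Draw $\xi\sim\mathcal N(0,\hat\Omega-mN^{-1}\hat\Sigma)$. For $j<r$ let $m_j$ be the integer nearest to
\begin{equation}\label{eq:quota}
m\tilde\pi_j+\sqrt m\,\xi_j ,
\end{equation}
and let $m_r=m-\sum_{j<r}m_j$. From each $A_j$ choose $m_j$ marked states uniformly without replacement. Return the chosen states in uniformly random order.

\section{Samplers on manifolds}
\label{sec:samplers}

Assumption~\ref{ass:moves} is easy to check on compact spaces. Assumption~\ref{ass:rejections}(b) needs more care, because the Metropolis acceptance function is only Lipschitz and the required smoothness grows with the dimension.

\subsection{Metropolis--Hastings and rejection-free chains}

Averaging over the proposal supplies the missing smoothness, in an amount that also grows with the dimension.

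\begin{proposition}[Metropolis--Hastings chains]\label{prop:MH}
Let $M$ be a compact $d$-dimensional Riemannian manifold without boundary. Let the target density $\pi$ and the proposal density $\gamma(x,y)$ be smooth and positive, and suppose that $g(x)\gamma(x,y)=g(y)\gamma(y,x)$ for a smooth positive function $g$. If all critical points of $\log(\pi/g)$ are nondegenerate, then $a\in C^s$ for every $s<d/2+1$, and the Metropolis--Hastings chain satisfies Assumptions~\ref{ass:moves} and~\ref{ass:rejections}.
\end{proposition}

Random-walk Metropolis is the case $g=1$, and the independence sampler is the case $\gamma(x,y)=g(y)$. Nondegeneracy holds for an open dense set of smooth targets.

\begin{example}[Spheres]
The rotation experiment of \citet{you2026} uses a von Mises--Fisher target on $\mathbb S^2$ and von Mises--Fisher proposals. The log target is a height function with two nondegenerate critical points, so Theorems~\ref{thm:main} and~\ref{thm:converse} apply. For the uniform target and proposal concentration $\kappa$, every move is accepted and $\lambda_*=\coth\kappa-1/\kappa$. At $\kappa=35$ the optimal extractor returns one independent draw for about every $69$ steps.
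\end{example}

\begin{example}[Two-block Gibbs samplers]
Let $\pi(x,y)$ be a positive density on a product of Euclidean spaces. The deterministic-scan Gibbs sampler has $a\equiv1$ and $q\{(x,y),(x',y')\}=\pi(x',y)/\{\pi(x')\pi(y)\}$. The theorems apply whenever $\iint\pi(x,y)^2/\{\pi(x)\pi(y)\}\,dx\,dy<\infty$. This includes every nondegenerate Gaussian target.
\end{example}

\subsection{The smoothness threshold}

Below smoothness $d/2$ the conclusion of Theorem~\ref{thm:main} is false, even when the distinct states are already independent.

\begin{theorem}[Sharpness of the threshold]\label{thm:threshold}
Let $M$ be a compact $d$-dimensional Riemannian manifold without boundary, let $\nu$ be its normalized volume, and let $Q(x,\cdot)=\nu$ for all $x$. Fix $0<s<d/2$, $\rho>1/4$ and $\varepsilon\in(0,1)$. For every extractor there is $w\in C^s$, with $\|w-2\|_\infty\le\varepsilon$, such that the extractor does not achieve rate $\rho$ at the chain \eqref{eq:P} with $a=1/w$. For this chain $1/\tau_*\ge1/(3+2\varepsilon)$.
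\end{theorem}

\section{Discussion}
\label{sec:discussion}

Each kernel ESS measures accuracy for one loss. For the chains considered here, the infimum over kernels measures how many independent draws the stored path can be turned into. This gives a reason to report the smallest ESS over a family of kernels. The reported minimum estimates an upper bound on the number of extractable draws, and the bound becomes exact as the family grows.

The results are asymptotic for a fixed chain, and we give no rate for the total variation error. They do not certify that a finite run has found every mode. The converse concerns procedures that see only the path, and does not restrict an algorithm that can also evaluate the target density. Without rejections the extractor needs only counting, a lag-window estimate and one Gaussian vector. With rejections the marks are defined through optimal couplings, and we make no claim that they can be computed efficiently.

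Several cases remain open. They include the boundary $s=d/2$, the exact rate below that boundary, Metropolis--Hastings chains on noncompact spaces, and samplers whose moves are singular with respect to the target, such as random-scan Gibbs samplers. Theorem~\ref{thm:threshold} shows that the rate outside our class need not be $1/\tau_*$.

\appendix

\section{Proofs for the worst-case ESS and shuffled paths}
\label{app:population}

The positive constants $c,C$ may depend on $P$, $M$ and $\eta$, but not on $n$. The symbol $\tO$ also hides a fixed power of $\log n$.

Regard $\nu$ as the projection onto constants in $L^2(\nu)$. The operator $Q-\nu$ is Hilbert--Schmidt, hence compact. Its powers tend strongly to zero by irreducibility and aperiodicity, so its spectral radius is less than one. Therefore, for some $\lambda<1$,
\begin{equation}\label{eq:mixing}
\|q^{(j)}-1\|_2\le\|q-1\|_2\,\|(Q-\nu)^{j-1}\|\le C\lambda^j ,
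\end{equation}
and $R=\sum_{j\ge1}(Q-\nu)^j$ is a compact operator.

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Let $f\in L_0^2(\Pi)$, so that $\nu(wf)=0$, and put $g=wf+R(wf)$. Then $(I-Q)g=wf$. Since $I-P=a(I-Q)$, we have $(I-P)g=f$, and
\[
\sum_{t=1}^nf(X_t)=\sum_{t=1}^n\{g(X_{t+1})-Pg(X_t)\}+g(X_1)-g(X_{n+1}).
\]
The sum on the right is a martingale. It follows that $n^{-1}\Var\{\sum_tf(X_t)\}\le C\,\Pi(f^2)$ for all $n$, and that
\begin{equation}\label{eq:variance}
\sigma^2(f)=\Pi(g^2)-\Pi\{(g-f)^2\}=\Pi\{(2w-1)f^2\}+\frac2{\bar w}\inner{wf}{R(wf)}_\nu .
\end{equation}
In particular $\sigma^2$ is continuous on $L_0^2(\Pi)$ and $\tau_*<\infty$. If $t<\sup(2w-1)$, the set $\{2w-1>t\}$ has positive measure and no atoms, so it supports an infinite orthonormal sequence in $L_0^2(\Pi)$. Along this sequence the last term of \eqref{eq:variance} tends to zero by compactness. Hence $\tau_*\ge t$.

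For a kernel $k$, let $f_j$ be the coordinates of its centered feature map in an orthonormal basis. Then $\MMD_k^2(\hat\Pi_n,\Pi)=\sum_j\{n^{-1}\sum_tf_j(X_t)\}^2$, and dominated convergence gives
\[
\tau_k=\sum_j\sigma^2(f_j)\Big/\sum_j\Pi(f_j^2)\le\tau_* .
\]
Conversely, let $k_0$ be the pullback of a Gaussian kernel through a Borel embedding of $M$ in $\R$. For bounded nonzero $f\in L_0^2(\Pi)$, the kernel $k(x,y)=f(x)f(y)+\varepsilon k_0(x,y)$ is characteristic, and $\tau_k\to\sigma^2(f)/\Pi(f^2)$ as $\varepsilon\to0$. Bounded functions are dense, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
We may assume $\varepsilon<1$. Put $h=p'-p$ and $p_t=p+th$ for $0\le t\le1$. The function $h$ integrates to zero in each argument. Let $F:M^N\to[-1,1]$ be symmetric, and let $\E_t$ refer to the stationary chain with density $p_t$. It suffices to show that $|\frac d{dt}\E_tF|\le\sqrt2\,\|h\|_2/\varepsilon$.

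We generate this chain by splitting, as in \citet{nummelin1978}. Let $I_1,\ldots,I_{N-1}$ be independent Bernoulli variables with mean $\varepsilon$. If $I_i=1$, draw $X_{i+1}$ from $\nu$. Otherwise use the density $(p_t-\varepsilon)/(1-\varepsilon)$, which also leaves $\nu$ invariant. On the event $I_i=1$ the path has density $\varepsilon\prod_{j\ne i}p_t(x_j,x_{j+1})$. Thus
\[
\frac d{dt}\E_tF=\sum_{i<N}\int F\,h(x_i,x_{i+1})\prod_{j\ne i}p_t(x_j,x_{j+1})\,d\nu^{\otimes N}
=\frac1\varepsilon\E_t\Big\{F\sum_{i<N}I_i\,h(X_i,X_{i+1})\Big\}.
\]

The times with $I_i=1$ cut the path into $J$ segments. Let $U_j$ and $V_j$ be the first and last states of segment $j$. The last sum above is $\sum_{j<J}h(V_j,U_{j+1})$. Given $J$, the segment lengths form a uniformly random composition of $N$. Given the lengths, the segments are independent stationary paths of one chain. Hence the segments are exchangeable given $J$. Permuting them does not change $F$, so $\E_t\{Fh(V_i,U_j)\mid J\}$ is the same for all $J(J-1)$ pairs $i\ne j$. Therefore
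\[
\frac d{dt}\E_tF=\frac1\varepsilon\E_t\Big\{\frac FJ\sum_{i\ne j}h(V_i,U_j)\Big\}.
\]

Now condition on the lengths. Every $U_j$ and $V_j$ has law $\nu$. If $\{i,j\}\ne\{i',j'\}$, then some segment enters the product $h(V_i,U_j)h(V_{i'},U_{j'})$ only once, and integrating over that segment gives zero. There are $2J(J-1)$ remaining products, each with mean at most $\|h\|_2^2$. So $J^{-1}\sum_{i\ne j}h(V_i,U_j)$ has second moment at most $2\|h\|_2^2$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cells}]
Let $p_L=\sum_{j\le L}(1-\eta)\eta^{j-1}q^{(j)}+\eta^L$. This is a $\nu$-invariant transition density bounded below by $\eta^L$, and
\[
p_j-p_{j-1}=(1-\eta)\eta^{j-1}(q^{(j)}-1).
\]
Theorem~\ref{thm:shuffle} gives $\TV\{\cS_N(p_{j-1}),\cS_N(p_j)\}\le\eta^{-1}\|q^{(j)}-1\|_2$. Since $p_j\to q_\eta$ in $L^1(\nu\otimes\nu)$, we have $\cS_N(p_j)\to\cS_N(q_\eta)$ in total variation for fixed $N$. The density $p^\circ=(p_L)_\cA$ is also $\nu$-invariant and bounded below by $\eta^L$. Summing over $j>L$ and applying Theorem~\ref{thm:shuffle} to $p_L$ and $p^\circ$, we bound $\TV\{\cS_N(q_\eta),\cS_N(p^\circ)\}$ by half the right side of \eqref{eq:cells}.

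The density of $\cS_N(p^\circ)$ depends only on the cells of the points, so redrawing within cells leaves this law unchanged. Redrawing does not increase total variation. The triangle inequality gives \eqref{eq:cells}.
\end{proof}

\section{Proof of the extraction theorem}
\label{app:main}

We begin with two reductions. The iterate $q_\eta^{(j)}$ is a mixture of the $q^{(i)}$ with $i\ge j$, so it also satisfies \eqref{eq:mixing}. Thus, for the stationary sequence $(Z_i,G_i)$, both the absolute-regularity coefficient and the maximal correlation at separation $j$ are at most $C\lambda^j$. From any initial law, $Z_2$ has a density with respect to $\nu$, so the law of $Z_j$ tends to $\nu$ in total variation. Because of the two discarded stretches, we may therefore assume, at a cost $o(1)$, that the pilot and the sequence from which the main sample is taken are independent and stationary.

By the ergodic theorem, all the runs up to the end of the main sample, including deleted runs, have total length
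\[
\{1+o_p(1)\}\bar wN/(1-\eta)=\{1-\eta+o_p(1)\}n .
\]
They are thus observed with probability tending to one, and we may analyze the extractor as if the path were infinite.

\begin{lemma}[Pilot estimates]\label{lem:pilot}
There is a pilot event $\mathcal E_n$, with $\Prob(\mathcal E_n)\to1$, on which the following hold uniformly for large $n$.
\begin{enumerate}
\item[(i)] $N\asymp n$, $\min_j\pi_j\ge c\log^{-2}n$ and $\|\Omega^{-1}\|=\tO(1)$. The errors of $\hat w$, $\hat\Omega$ and $\hat\Sigma$ are $\tO(n^{-1/3})$.
\item[(ii)] $\|F-F_\cA\|_2\to0$ for every fixed $F\in L^2(\nu\otimes\nu)$.
\item[(iii)] $1-4\eta\le\alpha(x)\{2w(x)-1\}\le1-2\eta$ for all $x$.
\item[(iv)] $(1-\delta)n/\tau_*\le m\le n/\tau_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $D,D'\in\cD_n$ and $1\le h\le\ell$, consider the pilot averages of
\[
\one_D(Z_i),\qquad G_i\one_D(Z_i),\qquad G_iG_{i+h}\one_D(Z_i)\one_{D'}(Z_{i+h}).
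\]
There are $\tO(1)$ of them, each with variance $\tO(n^{-1})$. Let $\mathcal E_n$ be the event that all are within $n^{-1/3}$ of their means. Chebyshev's inequality gives $\Prob(\mathcal E_n)\to1$.

On $\mathcal E_n$ we have $\nu(A_j)\ge\frac12\log^{-2}n$, which gives the bound on $\pi_j$. The entries of $\Omega^{-1}$ are $\one(i=j)/\pi_i+1/\pi_r$, so its norm is $\tO(1)$. Also $\hat w_j=\nu(w\mid A_j)+\tO(n^{-1/3})$, so $\alpha$ is bounded below. Each entry of $\hat\Omega$ and $\hat\Sigma$ is a sum of $\tO(1)$ terms, each within $\tO(n^{-1/3})$ of its population value. The lags omitted from \eqref{eq:Sigma} contribute $O(\lambda^\ell)$. This proves (i).

For (ii), approximate $F$ by a function $F'$ that is constant on products of cells of a fixed $\cD_{n'}$. The infrequent cells have total mass at most $2/\log n$. For $n\ge n'$, some function that is constant on products of cells of $\cA$, and bounded by $\|F'\|_\infty$, agrees with $F'$ whenever neither argument lies in an infrequent cell. This proves (ii).

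If $a\equiv1$, then $\hat w_j=1$ and (iii) is immediate. Under Assumption~\ref{ass:rejections}(b), every cell of $\cD_n$ has mass of order $1/\log n$, so none is merged. The diameters tend to zero, and (iii) follows from the continuity of $w$.

For (iv), summing a geometric series shows that the operator $Q_\eta$ with density $q_\eta$ satisfies $\sum_{j\ge1}(Q_\eta-\nu)^j=(1-\eta)R$. Let $z\in\R^{r-1}$ and $f=z^Tu$, so that $z^T\Omega z=\Pi(f^2)$. By \eqref{eq:Sigma} and \eqref{eq:variance},
\[
\bar w\,z^T\Sigma z=(1-\eta)\sigma^2(f)+\Pi\big[\{\alpha^{-1}-(1-\eta)(2w-1)\}f^2\big].
\]
By (iii) and \eqref{eq:tau}, the expression in braces lies between $0$ and $\{(1-4\eta)^{-1}-(1-\eta)\}\tau_*$. Hence
\begin{equation}\label{eq:sandwich}
(1-\eta)\sigma^2(f)\le\bar w\,z^T\Sigma z\le\frac{\tau_*}{1-4\eta}\,\Pi(f^2).
\end{equation}
Also $\alpha_j\ge(1-4\eta)/\tau_*$. Together with (i) and \eqref{eq:m}, this gives
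\[
m\ge\{1-o(1)\}(1-\eta)^3(1-4\eta)\,n/\tau_*\ge(1-8\eta)\,n/\tau_* .
\]
By (ii), the functions $z^Tu$ approximate every fixed element of $L_0^2(\Pi)$. The lower bound in \eqref{eq:sandwich} then gives $m\le\{1+o(1)\}(1-\eta)^2n/\tau_*$.
\end{proof}

The next lemma uses the following consequence of a theorem of \citet{zaitsev1987}; see \citet[inequality~(1.1)]{berthet2006}. Let $S$ be a sum of independent centered vectors in $\R^{d'}$, each of norm at most $K'$. For every $t>0$, $S$ can be coupled to a centered Gaussian vector $S'$ with the same covariance so that
\begin{equation}\label{eq:zaitsev}
\Prob(|S-S'|>t)\le C\exp(-ct/K'),
\end{equation}
where $c,C$ depend only on $d'$. We write $d_H$ for the Hellinger distance.

\begin{lemma}[Marks in one cube]\label{lem:cube}
Let $\psi_i\in\R^{d'}$, $v_i\in[1+\eta,K]$ and $\beta_i\ge1/K$, for $i\le b$, satisfy
\[
|\psi_i|\le K,\qquad\sum_i\psi_i\psi_i^T\succeq(b/K)I,\qquad\beta_i(2v_i-1)\le1-\eta .
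\]
Let $\mathcal G_\theta$ be the product of geometric laws with means $v_i+\theta^T\psi_i$, and let $\mathcal B_\theta$ be the product of Bernoulli laws with means $\beta_i(v_i+\theta^T\psi_i)$. There is a Markov kernel $\Lambda$, depending only on $\eta$ and $(\psi_i,v_i,\beta_i)_{i\le b}$, such that
\[
d_H^2(\mathcal G_\theta\Lambda,\mathcal B_\theta)\le C\{b^2|\theta|^4+\exp(-cb^{1/5})\}
\]
whenever $b\ge C$ and $b|\theta|\le c$. Here $c,C$ depend only on $\eta$, $K$ and $d'$.
\end{lemma}

\begin{proof}
Write $\epsilon_b$ for any quantity of the form $C\exp(-cb^{1/5})$. Let $G\sim\mathcal G_0$ and $B\sim\mathcal B_0$. The normalized scores at $\theta=0$ are
\[
S_0=\frac1{\sqrt b}\sum_i\psi_i\frac{G_i-v_i}{v_i(v_i-1)},\qquad
T=\frac1{\sqrt b}\sum_i\psi_i\frac{B_i-\beta_iv_i}{v_i(1-\beta_iv_i)} .
\]
Each one-observation likelihood ratio equals its first-order expansion in $\theta$, plus a centered remainder of $L^2$ norm $O(|\theta|^2)$. When we multiply these out, the products of centered factors over different index sets are orthogonal. Hence
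\begin{equation}\label{eq:LR}
\frac{d\mathcal G_\theta}{d\mathcal G_0}=1+\sqrt b\,\theta^TS_0+O_{L^2}(b|\theta|^2),\qquad
\frac{d\mathcal B_\theta}{d\mathcal B_0}=1+\sqrt b\,\theta^TT+O_{L^2}(b|\theta|^2).
\end{equation}
We will construct a coupling of $G$ and $B$ such that
\begin{equation}\label{eq:martingale}
\|\E(S_0\mid B)-T\|_{L^2}\le\epsilon_b .
\end{equation}
Let $\Lambda$ be the conditional law of $B$ given $G$ in that coupling. The density of $\mathcal G_\theta\Lambda$ with respect to $\mathcal B_0$ is $\E(d\mathcal G_\theta/d\mathcal G_0\mid B)$. By \eqref{eq:LR} and \eqref{eq:martingale}, it is within $Cb|\theta|^2+\epsilon_b$ of $d\mathcal B_\theta/d\mathcal B_0$ in $L^2$. The latter density is at least $(1-C|\theta|)^b\ge1/2$, and the lemma follows.

To construct the coupling, let $S$ be obtained from $S_0$ by truncating each $G_i$ at $b^{1/5}$ and recentering. Then $\|S-S_0\|_{L^2}\le\epsilon_b$, and the summands of $S$ and $T$ are bounded by $Cb^{-3/10}$. Since $1-\beta_iv_i\ge\eta+\beta_i(v_i-1)$ and $\beta_i(v_i-1)\le1/2$, the ratio of the Bernoulli information to the geometric information satisfies
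\[
\frac{\beta_i(v_i-1)}{1-\beta_iv_i}\le\frac1{1+2\eta}.
\]
Also $\Cov S_0\succeq cI$. For large $b$ it follows that $\Cov S\succeq\kappa^2\Cov T$, where $\kappa=(1+\eta)^{1/2}$.

Couple each of $S$ and $T$ to its Gaussian counterpart so as to minimize the probability of a deviation larger than $b^{-1/10}$. We join these two couplings as follows. Draw $B$, and then the Gaussian vector $T'$ given $T$. Put $S'=\kappa T'+W$, where $W$ is an independent centered Gaussian vector with covariance $\Cov S-\kappa^2\Cov T$. Finally draw $S$ given $S'$, and $G$ given $S$. In this first coupling,
\[
\E(S\mid B)=\kappa T+\E(\Delta\mid B),\qquad\Delta=S-S'+\kappa(T'-T).
\]
We have $\E\Delta=0$ and $\E|\Delta|^4\le C$, and \eqref{eq:zaitsev} gives $\Prob(|\Delta|>3b^{-1/10})\le\epsilon_b$. Let $e(B)$ be the centered version of $\E\{\Delta\one(|\Delta|\le3b^{-1/10})\mid B\}$. Then
\[
|e(B)|\le6b^{-1/10},\qquad\|\E(\Delta\mid B)-e(B)\|_{L^2}\le\epsilon_b .
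\]

A second coupling cancels $e(B)$. Let $\bar S=S\one(|S|\le b^{1/20})$. Since $\E|S|^4\le C$, we have $\E(\bar S\bar S^T)\succeq cI$ for large $b$. Put $V(G)=\{\E(\bar S\bar S^T)\}^{-1}(\bar S-\E\bar S)$. Then $\E V=0$, $\E(SV^T)=I$ and $|V|\le Cb^{1/20}$. For large $b$ the function
\[
1-V(G)^Te(B)/(\kappa-1)
\]
is positive. It is therefore the density, with respect to $\mathcal G_0\otimes\mathcal B_0$, of a coupling in which $\E(S\mid B)=-e(B)/(\kappa-1)$. Mix the first and second couplings with weights $1/\kappa$ and $1-1/\kappa$. In the mixture,
\[
\E(S\mid B)=T+\kappa^{-1}\{\E(\Delta\mid B)-e(B)\},
\]
where $\E(\Delta\mid B)$ still refers to the first coupling. This proves \eqref{eq:martingale}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:marks}]
If all pilot holding times equal one, draw the marks independently with means $\alpha(Z_i)$. This is exact when $a\equiv1$. For any other chain the event has probability $o(1)$, and we use the following rule under Assumption~\ref{ass:rejections}(b). We may assume $s<\lfloor d/2\rfloor+1$. On a cube, let $\psi(x)$ be the vector of monomials of degree at most $\lfloor d/2\rfloor$ in the coordinates rescaled to $[0,1]^d$. Because the density of $\nu$ is bounded above and below, the eigenvalues of $\nu(\psi\psi^T\mid\text{cube})$ lie in $[c,C]$.

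First replace each $G_i$ by a sum of $G_i$ independent geometric variables with mean $1/(1-\eta)$. The result is geometric with mean $w'(Z_i)$, where $w'=w/(1-\eta)$. Put $\beta=(1-\eta)\alpha$, so that $\beta w'=\alpha w$. On $\mathcal E_n$, Lemma~\ref{lem:pilot}(iii) gives
\begin{equation}\label{eq:slack}
w'\ge1+\eta+\eta^2,\qquad\beta(2w'-1)\le(1+\eta)(1-2\eta)=1-\eta-2\eta^2 .
\end{equation}

Next we estimate $w'$ from every $\ell$th pilot pair. These pairs are within $Cn\lambda^\ell$ in total variation of an independent sample of size of order $n/\log^3n$. Take a generation of large cubes, of volume of order $n^{-1/2}\log^9n$. On each of them let $v$ be the least-squares fit of the modified holding times by a linear function of $\psi$. By Bernstein's inequality and a union bound, the following hold in every large cube with probability $1-o(1)$. The number $n'$ of points is of order $n^{1/2}\log^6n$, the design matrix is at least $cn'I$, and the sum of $\psi(Z_i)$ times the centered holding times has norm at most $\sqrt{n'}\log n$. Taylor's theorem bounds the approximation error by $C(n^{-1/2}\log^9n)^{s/d}$. Since $s>d/2$,
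\begin{equation}\label{eq:pilot-sup}
\|v-w'\|_\infty\le Cn^{-1/4}\log^{-2}n .
\end{equation}

Now take a generation of small cubes, of volume of order $n^{-1}\log^6n$. Split the main sample into $\ell$ subsamples according to the index modulo $\ell$. Each is within $Cn\lambda^\ell$ of an independent sample, with an expected number of points of order $\log^4n$ in each small cube. Apply Bernstein's inequality to each subsample and each cube, and take a union bound. With probability $1-o(1)$, every small cube contains $b\asymp\log^6n$ states of the main sample, and their design matrix is at least $cbI$.

Condition on the pilot, on $v$ and on the states $Z_i$, and suppose that all these events hold. On a small cube $v$ is a polynomial, so
\[
w'=v+\theta^T\psi+O\{(n^{-1}\log^6n)^{s/d}\}
\]
for a vector $\theta$ depending on the cube. The remainder is $o(n^{-1/2})$. By \eqref{eq:pilot-sup} and equivalence of norms on polynomials, $|\theta|\le Cn^{-1/4}\log^{-2}n$.

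Independently in each small cube, apply the kernel of Lemma~\ref{lem:cube} to the modified holding times, with parameters $\psi(Z_i)$, $v(Z_i)$ and $\beta(Z_i)$. We round these parameters to multiples of $n^{-2}$, so that only countably many kernels are involved and the rule is measurable. The hypotheses of the lemma hold by \eqref{eq:slack} and \eqref{eq:pilot-sup}. The remainder and the rounding change each of the $N$ geometric and Bernoulli means by $o(n^{-1/2})$, so they change the product laws by $o(1)$ in Hellinger distance. Squared Hellinger distance is subadditive over the cubes, and the remaining error is at most
\[
C\,\frac n{\log^6n}\Big\{\frac{\log^{12}n}{n\log^8n}+\exp(-c\log^{6/5}n)\Big\}\to0 .\qedhere
\]
\end{proof}

From now on we condition on a pilot in $\mathcal E_n$. By Proposition~\ref{prop:marks}, we may take the marks to be conditionally independent with means $\alpha(Z_i)w(Z_i)$, which are less than one by Lemma~\ref{lem:pilot}(iii). All estimates below are uniform in the pilot.

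\begin{lemma}[Multinomial quotas]\label{lem:quota}
The law of $(m_1,\ldots,m_r)$ is within $o(1)$ in total variation of the multinomial law with parameters $m$ and $(\pi_j)$. Moreover $0\le m_j\le N_j$ for all $j$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
The vectors $U_i=B_iu(Z_i)/\{\bar w\alpha(Z_i)\}$ are stationary, centered and bounded by $C$. Their autocovariances decay geometrically and sum to $\Sigma$. In the first $r-1$ coordinates,
\[
\tilde\pi-\pi=\frac{N^{-1}\sum_iU_i}{N^{-1}\sum_iB_i/\{\bar w\alpha(Z_i)\}},
\]
and the denominator is $1+O_p(n^{-1/2})$. Hence
\[
\sqrt m(\tilde\pi-\pi)=W+\tO_p(n^{-1/2}),\qquad W=\frac{\sqrt m}N\sum_{i\le N}U_i .
\]
By \eqref{eq:m}, $\Cov\xi\succeq\eta\hat\Omega$. So, uniformly over Borel sets $E$, the first three derivatives of $F_E(x)=\Prob(x+\xi\in E)$ are $\tO(1)$. Errors of polynomially small size in the argument of $F_E$ can therefore be ignored.

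Divide the indices into blocks of length $\lfloor n^{1/4}\rfloor$ separated by gaps of length $\ell$. The gaps and the last incomplete block contribute $\tO(n^{-1/8})$ to $W$ in $L^2$. The block contributions can be replaced by independent copies at a total variation cost $Cn\lambda^\ell$. Each is bounded by $Cn^{-1/4}$, and their second moments sum to $\tO(1)$. We now replace them one at a time by Gaussian vectors with the same covariances. By a third-order Taylor expansion, this changes the mean of $F_E$ by $\tO(n^{-1/4})$. The covariances sum to $mN^{-1}\Sigma+\tO(n^{-1/4})$.

Thus $\sqrt m(\tilde\pi-\pi)+\xi$ is within $o(1)$ in total variation of a centered Gaussian vector with covariance
\[
\hat\Omega+mN^{-1}(\Sigma-\hat\Sigma)+\tO(n^{-1/4})=\Omega+\tO(n^{-1/4}).
\]
Since $r\le\log n$ and $\|\Omega^{-1}\|=\tO(1)$, it is also within $o(1)$ of $\mathcal N(0,\Omega)$.

It remains to compare the rounded $\mathcal N(m\pi,m\Omega)$ law with the multinomial law. Both give probability $1-o(1)$ to the lattice points with $\max_{j\le r}|m_j-m\pi_j|\le\sqrt m\log n$. At these points both mass functions equal $1+\tO(n^{-1/2})$ times the $\mathcal N(m\pi,m\Omega)$ density. For the multinomial law this is Stirling's formula, using $m\asymp n$ and Lemma~\ref{lem:pilot}(i). For the rounded law it holds because the log density has gradient $\tO(n^{-1/2})$ there.

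Finally, Chebyshev's inequality gives $\max_j|N_j-N\bar w\alpha_j\pi_j|\le\sqrt n\log n$ with probability $1-o(1)$. By the second condition in \eqref{eq:m} and Lemma~\ref{lem:pilot}, both $m\pi_j$ and $N\bar w\alpha_j\pi_j-m\pi_j$ are at least $cn/\log^2n$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pairs $(Z_i,B_i)$ form a stationary chain on $M\times\{0,1\}$. Its transition density with respect to its invariant law is $q_\eta(x,y)$, which does not involve the marks. Apply Corollary~\ref{cor:cells} to this chain, with the cells $A_j\times\{0\}$ and $A_j\times\{1\}$. Conditioning on these finer cells can only reduce the $L^2$ errors, so the right side of \eqref{eq:cells} for $\cA$ is still an upper bound. By Lemma~\ref{lem:pilot}(ii) and \eqref{eq:mixing}, this bound tends to zero when first $n\to\infty$ and then $L\to\infty$.

The last step of the extractor ignores the order of the pairs. At a cost $o(1)$, we may therefore redraw every pair within its cell. This does not change the counts or the quotas. After redrawing, and given the counts and $\xi$, the marked states are independent. Those in $A_j$ have law proportional to $\alpha_jw\nu$ on $A_j$, which is $\Pi(\cdot\mid A_j)$.

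Given feasible quotas, the output is thus a random arrangement of $m_j$ independent draws from each $\Pi(\cdot\mid A_j)$. For multinomial quotas such an arrangement has law exactly $\Pi^{\otimes m}$. By Lemma~\ref{lem:quota}, the conditional law of the output is within $o(1)$ of $\Pi^{\otimes m}$. By Lemma~\ref{lem:pilot}(iv), $m$ lies in the stated range. Keeping the first $\lfloor(1-\delta)n/\tau_*\rfloor$ entries and averaging over the pilot completes the proof.
\end{proof}

\section{Proof of the converse}
\label{app:converse}

Let $\mu(dx,dy)=\nu(dx)Q(x,dy)$. For a function $H$ on $M\times M$, write $\bar H(x)=\int H(x,y)\,Q(x,dy)$ and $s_H(x,y)=H(x,y)-\bar H(x)$. Call $H$ \emph{balanced} if it is bounded and the two marginals of the signed measure $H\mu$ agree. Both marginals then equal $\bar H\nu$. The next lemma provides enough perturbations that stay inside our class.

\begin{lemma}[Balanced perturbations]\label{lem:balanced}
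The functions $s_H$, with $H$ balanced, are dense in $\{\Psi\in L^2(\mu):\bar\Psi=0\}$.
\end{lemma}

\begin{proof}
Suppose that $\bar\Psi=0$ and that $\Psi$ is orthogonal to every such $s_H$. Then $\Psi$ is orthogonal to every balanced $H$. For $L\ge2$, consider the finite measure
\[
\Gamma=\prod_{i\le L}q(x_i,x_{i+1})\,\nu^{\otimes L},\qquad x_{L+1}=x_1 .
\]
Each consecutive pair has marginal $q^{(L-1)}(y,x)\,\mu(dx,dy)$. Put $S=\sum_{i\le L}\Psi(x_i,x_{i+1})$, and let $E_t$ be the set on which $q^{(L-1)}(x_{i+1},x_i)\le t$ for all $i$. The signed measure $\operatorname{sign}(S)\one_{E_t}\Gamma$ is invariant under cyclic shifts. Its consecutive pairs therefore share one marginal $H\mu$, where $|H|\le t$ and $H$ is balanced. Hence $\int_{E_t}|S|\,d\Gamma=L\,\mu(\Psi H)=0$. Letting $t\to\infty$ gives $S=0$ almost everywhere for $\Gamma$.

For a stationary $Q$-chain $(\zeta_i)$, this says that
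\[
\sum_{i<L}\Psi(\zeta_i,\zeta_{i+1})=-\Psi(\zeta_L,\zeta_1)\qquad\text{almost surely on }\{q(\zeta_L,\zeta_1)>0\}.
\]
The law of $(\zeta_1,\zeta_L)$ tends to $\nu\otimes\nu$ in total variation. So the left side stays in a fixed bounded interval with probability bounded away from zero. It is a martingale with stationary ergodic increments, and the martingale central limit theorem forces $\mu(\Psi^2)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose a bounded $f\in L_0^2(\Pi)$ with $\rho\,\sigma^2(f)>\Pi(f^2)$. Let $g=wf+R(wf)$ and $\Psi(x,y)=g(y)-Qg(x)$. Then $\mu(\Psi^2)=\nu(w^2f^2)+2\inner{wf}{R(wf)}_\nu$, so \eqref{eq:variance} becomes
\begin{equation}\label{eq:split}
\bar w\,\sigma^2(f)=\mu(\Psi^2)+\nu\{w(w-1)f^2\}.
\end{equation}
Let $H$ be balanced with $\mu(H)=0$. Let $h$ be a smooth function, with $h=0$ if $a\equiv1$. For small $\theta$ define $P_\theta$ through
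\[
Q_\theta(x,dy)=\frac{1+\theta H(x,y)}{1+\theta\bar H(x)}\,Q(x,dy),\qquad w_\theta=w+\theta(w-1)h .
\]
The invariant law of $Q_\theta$ is $(1+\theta\bar H)\nu$, and $Q_\theta(x,\cdot)$ has the same null sets as $Q(x,\cdot)$. Hence $P_\theta$ satisfies Assumptions~\ref{ass:moves} and~\ref{ass:rejections}. The ratio $dP_\theta(x,\cdot)/dP(x,\cdot)$ is smooth in $\theta$, with uniformly bounded derivatives.

Let $\chi(\theta)$ and $V(\theta)$ be the mean and variance of $f$ under the invariant law $\Pi_\theta$. Let $I(\theta)$ be the Fisher information of one transition, averaged over $\Pi_\theta$. The functions $\chi'$, $V$ and $I$ are continuous. Since $wf=g-Qg$ and $H$ is balanced, $\nu(\bar Hwf)=\mu(H\Psi)=\mu(s_H\Psi)$. Differentiation at zero then gives
\[
\bar w\,\chi'(0)=\mu(s_H\Psi)+\nu\{(w-1)hf\},\qquad
\bar w\,I(0)=\mu(s_H^2)+\nu\{(w-1)h^2/w\}.
\]
By Lemma~\ref{lem:balanced} we can take $s_H$ close to $\Psi$ in $L^2(\mu)$. Unless $a\equiv1$, we also take $h$ close to $wf$ in $L^2(\nu)$. By \eqref{eq:split}, both $\chi'(0)$ and $I(0)$ are then close to $\sigma^2(f)$. For small $\theta_0$ it follows that
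\begin{equation}\label{eq:violation}
\rho\,\chi'(\theta)^2>I(\theta)V(\theta)>0,\qquad|\theta|<\theta_0 .
\end{equation}
If $P$ is reversible, take $H(x,y)=g_1(x)+g_1(y)$ for a bounded centered $g_1$ close to $g$. Then $s_H=g_1(y)-Qg_1(x)$, and $P_\theta$ is reversible.

Suppose that an extractor achieves rate $\rho$ on a set $\Theta\subset(-\theta_0,\theta_0)$ of positive measure. Write $e_n(\theta)=e_n(\rho,P_\theta)$, which is continuous in $\theta$, and put $\theta_n=\theta+n^{-1/2}$. By dominated convergence and continuity of translation in $L^1$,
\[
\int_\Theta e_n(\theta_n)\,d\theta\le\int_\Theta e_n(\theta)\,d\theta+\operatorname{Leb}\{(\Theta+n^{-1/2})\setminus\Theta\}\to0 .
\]
So for some $\theta\in\Theta$, both $e_n(\theta)$ and $e_n(\theta_n)$ tend to zero along a subsequence. Along it, the statistic
\[
\lfloor\rho n\rfloor^{-1/2}\sum_{i\le\rho n}\{f(Y_i)-\chi(\theta)\}
\]
converges in law to $\mathcal N(0,V(\theta))$ under $P_\theta$, and to $\mathcal N(\sqrt\rho\,\chi'(\theta),V(\theta))$ under $P_{\theta_n}$. This remains true when both chains start from $\Pi_\theta$, because $\TV(\Pi_\theta,\Pi_{\theta_n})\to0$. The Kullback--Leibler divergence between the two path laws is then
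\[
(n-1)\{I(\theta)/(2n)+O(n^{-3/2})\}\to I(\theta)/2 .
\]
This divergence does not increase under Markov kernels, and it is lower semicontinuous under weak convergence. Hence $I(\theta)\ge\rho\chi'(\theta)^2/V(\theta)$, which contradicts \eqref{eq:violation}.
\end{proof}

\section{Proofs for samplers on manifolds}
\label{app:samplers}

\begin{proof}[Proof of Proposition~\ref{prop:MH}]
Put $h=\log(\pi/g)$. Then
\[
a(x)=\int\varphi\{h(y)-h(x)\}\,\gamma(x,y)\,dy,\qquad\varphi(t)=\min(1,e^t).
\]
The integrand is bounded away from zero and infinity, and $\nu$ has density proportional to $a\pi$. Thus $q$ and the density of $\nu$ are bounded away from zero and infinity. It remains to prove the smoothness of $a$.

Multiply $\varphi$ by a smooth compactly supported function that equals one on the range of $h(y)-h(x)$. The second derivative of the product is a finite measure, so its Fourier transform satisfies $|\hat\varphi(\omega)|\le C(1+|\omega|)^{-2}$. Up to a constant factor, Fourier inversion gives
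\[
a(x)=\int\hat\varphi(\omega)\,e^{-i\omega h(x)}J(x,\omega)\,d\omega,\qquad J(x,\omega)=\int e^{i\omega h(y)}\gamma(x,y)\,dy .
\]
Since the critical points of $h$ are nondegenerate, the method of stationary phase bounds $J$ and each of its $x$-derivatives by $C(1+|\omega|)^{-d/2}$, uniformly in $x$. The $C^s$ norm of $x\mapsto e^{-i\omega h(x)}J(x,\omega)$ is therefore at most $C(1+|\omega|)^{s-d/2}$. This follows from the product rule for integer $s$, and from interpolation otherwise. The integral thus converges in $C^s$ whenever $s<d/2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Here $R=0$, so \eqref{eq:variance} gives $\tau_*\le\sup(2w-1)\le3+2\varepsilon$. We may take $\varepsilon$ as small as we wish. Let $\mathcal W$ be the closure in $C^s$ of the smooth functions $w$ with $\|w-2\|_\infty<\varepsilon$. Suppose that an extractor achieves rate $\rho$ for every $w\in\mathcal W$. Each $e_n$ is continuous in $w$. By Baire's theorem, there is a smooth $w_0$ with $\|w_0-2\|_\infty<\varepsilon$ such that $e_n\le1/2$ on a fixed neighborhood of $w_0$ in $\mathcal W$ for all large $n$.

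Choose $\kappa>0$ with $(1+\kappa)s/d<1/2-\kappa$, and put $t=n^{-1/2+\kappa}$. Take a generation of cubes of volume of order $n^{-1-\kappa}$. In cube $j$ place a rescaled copy $\varphi_j$ of one smooth bump function, with $0\le\varphi_j\le1$ and $\nu(\sum_j\varphi_j^2)\ge1-\varepsilon$. For independent uniform signs $\xi_j$, let
\[
u=\sum_j\xi_j\varphi_j,\qquad w=w_0+tu .
\]
Then $\|tu\|_{C^s}\le Ctn^{(1+\kappa)s/d}\to0$. For large $n$, therefore, $e_n\le1/2$ for every choice of signs.

Let $m=\lfloor\rho n\rfloor$, and let $k_j$ be the number of $Y_1,\ldots,Y_m$ in cube $j$. Let $E$ be the event that no entry is missing and
\[
\sum_jk_j(k_j-1)\le n^{1-\kappa/2},\qquad\sum_{i\le m}u(Y_i)\ge(1-2\varepsilon)\rho nt/2 .
\]
We average over the signs, and show that $\Prob(E)\to1$ for an independent sample from $\Pi$, whereas $\Prob(E)\to0$ for the extractor. This contradicts $e_n\le1/2$.

For an independent sample, the first sum has mean $O(n^{1-\kappa})$. Also $\nu(w_0u)=O_p(n^{-(1+\kappa)/2})=o_p(t)$, so
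\[
\Pi(u)=\frac{\nu(w_0u)+t\,\nu(u^2)}{\nu(w)}\ge t\Big\{\frac{1-\varepsilon}{2+\varepsilon}-o_p(1)\Big\}.
\]
The second sum differs from $m\Pi(u)$ by $O_p(\sqrt n)=o_p(nt)$. Since $(1-\varepsilon)/(2+\varepsilon)>(1-2\varepsilon)/2$, we obtain $\Prob(E)\to1$.

For the extractor, we may start the chain from the invariant law for $w_0$, at a cost $o(1)$. Let $(Z_i,G_i)$ now denote the states and lengths of all runs. The $Z_i$ are independent of the signs. With probability $1-o(1)$, the first $N=\lceil(1+\varepsilon)n/2\rceil$ runs cover the path. We may thus assume that the output depends only on these runs and on independent randomness.

The likelihood of the signs factorizes over the cubes. Given the runs and the output, the signs are therefore independent, with means $b_j=\tanh(L_j)$, where $2L_j$ is the log-likelihood ratio of cube $j$. Expanding the geometric log likelihood gives
\[
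L_j=\sum_{i\le N:\,Z_i\in\text{cube }j}\Big[t\,\varphi_j(Z_i)\frac{G_i-w_0(Z_i)}{w_0(Z_i)\{w_0(Z_i)-1\}}+O(t^2G_i)\Big].
\]
A geometric variable $G$ with mean $2$ has $\E(G-2)_+=1/2$. Hence the law of large numbers gives
\[
\sum_j(b_j)_+\le nt\{1/8+O(\varepsilon)+o_p(1)\}.
\]
With probability $1-o(1)$, no cube contains more than $\log n$ of the $Z_i$ and no $G_i$ exceeds $\log^2n$. Then $\max_j|b_j|=\tO(t)$.

Write $\sum_iu(Y_i)=\sum_j\xi_jy_j$, where $0\le y_j\le k_j$ is determined by the output. If the first inequality in $E$ holds, the conditional mean of this sum is at most
\[
\sum_j(b_j)_++\max_j|b_j|\sum_j(k_j-1)_+\le nt\{1/8+O(\varepsilon)+o_p(1)\},
\]
and its conditional variance is at most $\sum_jk_j^2\le m+n=o(n^2t^2)$. Since $\rho/2>1/8$, Chebyshev's inequality gives $\Prob(E)\to0$ when $\varepsilon$ is small.
\end{proof}

\end{document}
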